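\documentclass[12pt]{amsart}
\usepackage[all]{xy}
\usepackage{amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\mrank}{\operatorname{mrank}}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\II}{{\mathcal I}}
\title[Almost linear reductions]{On almost linear reductions between low rank matrix completion and tensor rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
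\begin{abstract}
Derksen proved that rank minimization, low rank matrix completion and tensor rank reduce to one another, with a polynomial increase in size. Over every field, we give reductions that take size $L$ to size $L^{1+o(1)}$. The tensors they produce have only three slices. Under the Exponential Time Hypothesis, it follows that exhaustive search has the optimal exponent, both for matrix completion and for the rank of $3\times n\times n$ tensors.
\end{abstract}
\maketitle

\section{Introduction}
Throughout, $\F$ is an arbitrary field. We state our problems as decision problems, and call an instance \emph{solvable} if the answer is yes.

\subsection*{Rank Minimization (RM and 1--RM)}
For $A,B_1,\dots,B_s\in\Mat_{n,m}(\F)$ and an integer $r$, decide whether some $A+\sum_i x_iB_i$ with $x_i\in\F$ has rank at most $r$. In 1--RM every $B_i$ has rank $1$. The \emph{size} of an instance is $nm$ plus the number of nonzero entries in the $B_i$.

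\subsection*{Low Rank Matrix Completion (LRMC)}
A \emph{partial matrix} $A$ has known and unknown entries, and $\mrank A$ is the least rank of a completion. Decide whether $\mrank A\leq r$. This is a case of 1--RM, of size between $nm$ and $2nm$.

\subsection*{Tensor Rank (TR and 3--TR)}
For $T\in\F^{n_1}\otimes\cdots\otimes\F^{n_d}$ with $n_1\leq\cdots\leq n_d$, decide whether $T$ is a sum of at most $r$ pure tensors. In 3--TR we have $d=3$. The size is $n_1\cdots n_{d-1}(n_d+r)$. This is proportional to the number of entries when $r=O(n_d)$, and is larger otherwise.

\medskip
Two more problems serve as intermediate steps.

\subsection*{Quadratic Equations (QE)}
Decide whether a system of equations of the forms $x=c$ (with $c\in\F$), $z=x+y$ and $z=xy$ has a solution in $\F$. The size is the number of equations.

\subsection*{Matrix Equations (ME)}
The same question for equations $X=C$, $Z=X+Y$ and $Z=XY$ in $\Mat_{m,m}(\F)$. We call $m$ the \emph{order} of the system.

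\medskip
Derksen \cite{Derksen} proved that the five problems RM, 1--RM, LRMC, TR and 3--TR are equivalent. His reduction to 3--TR uses one slice for each unknown, so an $n\times n$ partial matrix can become a tensor with about $n^4$ entries. Tensor rank was known to be NP-hard over $\Q$ and over finite fields \cite{Hastad}, and RM was known to be as hard as QE \cite{BFS}. Later, Shitov \cite{Shitov} and Schaefer and \v{S}tefankovi\v{c} \cite{SS} showed that 3--TR is equivalent to QE in polynomial time. In \cite{SS}, a system of $N$ equations becomes a tensor whose three sides are of order $N$. Koiran \cite[\S1.5]{Koiran} asked whether tensor rank is still NP-hard for three or four slices. For two slices it can be computed in polynomial time, for example over $\C$ \cite{Grigoriev,JaJa}.

We show that the equivalence holds with almost no increase in size, and with three slices.

\begin{theorem}\label{thm:main}
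Over every field there is a polynomial time algorithm that takes an instance of size $L\geq2$ of RM, 1--RM, LRMC, TR, 3--TR or QE, and produces an $n\times n$ partial matrix $A$, a tensor $T\in\F^3\otimes\F^n\otimes\F^n$ and integers $\rho,\tau=O(n)$ such that
$$
n^2\leq L\cdot 2^{O(\sqrt{\log L})}
$$
and
$$
\mbox{the instance is solvable}\iff \mrank A\leq\rho\iff\rank T\leq\tau.
$$
In particular, each of the five rank problems reduces to each of the others with output size $L^{1+o(1)}$.
\end{theorem}

All implied constants in the theorem are absolute, and field operations have unit cost. The proof also converts solutions back, so a minimization problem reduces to $O(\log L)$ instances by binary search on $r$. Remark~\ref{rem:optimal} shows that the bound on $n$ is optimal, up to the factor $L^{o(1)}$, among reductions that remain valid over field extensions. For matrix completion we can also choose the target rank.

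\begin{theorem}\label{thm:tradeoff}
Given an instance of QE of size $N\geq2$ and a power of two $m\leq N$, one can construct in polynomial time an $n\times n$ partial matrix $A$ with
$$
n\leq (N/m+m)\,2^{O(\sqrt{\log N})}
$$
such that the instance is solvable if and only if $\mrank A\leq 3m$.
\end{theorem}

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ \cite{IPZ}.

\begin{corollary}\label{cor:ETH}
Assume ETH, and fix a field $\F$, $\varepsilon>0$ and $0<\alpha\leq1$. Even for entries from a fixed finite subset of $\F$, there is no algorithm that
\begin{enumerate}
\item computes the rank of $3\times n\times n$ tensors in time $2^{O(n^{2-\varepsilon})}$, or
\item solves LRMC for $n\times n$ matrices and $r\leq n^\alpha$ in time $2^{O(n^{1+\alpha-\varepsilon})}$.
\end{enumerate}
\end{corollary}

Over a fixed finite field both exponents are sharp. Trying all decompositions solves (1) in time $2^{O(n^2)}$ (see \cite{Yang} for refinements), and trying all column spaces solves (2) in time $2^{O(n^{1+\alpha})}$. The closest earlier lower bound that we know is in \cite[Appendix B.2]{TW}. It excludes time $|\F|^{o(w^2)}n^{O(1)}$ for completion over a finite field, where $w$ is a width parameter that bounds the target rank. In Corollary~\ref{cor:ETH} the dimension $n$ is controlled as well.

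The diagram shows the order of the proof. A single arrow is an inclusion of problems, and 6--LRMC is LRMC with six unknown blocks in disjoint rows and columns.
$$
\xymatrix{
\mbox{RM, TR}\ar@{=>}[rr]^{\mbox{\small\S\ref{sec:QE}}} && \mbox{QE with blocks}\ar@{=>}[rr]^{\mbox{\small\S\ref{sec:ME}}} && \mbox{ME}\ar@{=>}[d]^{\mbox{\small\S\ref{sec:LRMC}}}\\
\mbox{3--TR, three slices}\ar[u] && \mbox{6--LRMC}\ar@{=>}[ll]^{\mbox{\small\S\ref{sec:TR}}} && \mbox{LRMC}\ar@{=>}[ll]^{\mbox{\small\S\ref{sec:six}}}
}
$$
The saving in size comes from \S\ref{sec:ME}, where $N$ scalar equations are packed into $N^{o(1)}$ matrix equations of order about $\sqrt N$. The later steps treat each matrix equation as a whole.

\section{Reduction from {\bf RM} and {\bf TR} to {\bf QE} with blocks}\label{sec:QE}
Expanding a matrix product into scalar equations is too expensive, so we extend QE. Fix a power of two $\mu$, and also allow \emph{block equations} $Z=XY$, in which $X,Y,Z$ are $\mu\times\mu$ arrays of variables. A block equation contributes $\mu^2$ to the size. If there are none we take $\mu=1$.

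\begin{lemma}\label{lem:rect}
Let $U,V,Z$ be arrays of variables of shapes $a\times r$, $r\times b$ and $a\times b$. With auxiliary variables, the condition $Z=UV$ is expressed by a system of size $O(ar+rb+ab)$.
\end{lemma}
\begin{proof}
For $r=0$ the condition is $Z=0$. Otherwise, sort $a,r,b$ as $s_1\leq s_2\leq s_3$. Choose a power of two $\mu$ with $s_2\leq\mu<2s_2$, and put $k=\lceil s_3/\mu\rceil$. Pad with zeros so that the three dimensions become $\mu,\mu,k\mu$. The product then consists of $k$ block products and at most $k\mu^2$ scalar additions. Finally, $k\mu^2\leq(s_3+\mu)\mu\leq6s_2s_3$.
\end{proof}

\begin{proposition}\label{prop:QE}
An instance of RM or TR of size $L$ is equivalent to a system of size $O(L)$.
\end{proposition}
\begin{proof}
For RM we may assume $r\leq\min\{n,m\}$. The entries of $Z=A+\sum_ix_iB_i$ are defined by $O(L)$ scalar equations. Lemma~\ref{lem:rect} expresses that $Z=UV$ with inner dimension $r$.

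For TR, put $a=n_1\cdots n_{d-1}$. Since $\rank T\leq a$, we may assume $r\leq a$. Flatten $T$ to an $a\times n_d$ matrix $Z$. Then $\rank T\leq r$ if and only if $Z=UV$, where each of the $r$ columns of $U$ has the form $v^{(1)}\otimes\cdots\otimes v^{(d-1)}$. Omitting factors of dimension $1$, we can compute such a column with at most $2a$ multiplications. Apply Lemma~\ref{lem:rect} and note that $ar+rn_d+an_d\leq2L$.
\end{proof}

\section{Reduction from {\bf QE} with blocks to {\bf ME}}\label{sec:ME}
A function of $m\times m$ matrices has \emph{cost} at most $\ell$ if it is computed by $\ell$ instructions, each of which introduces a constant matrix, adds two earlier matrices, or multiplies two earlier matrices. The graph of such a function is described by $\ell$ matrix equations.

Let $\mu\leq m$ be powers of two and put $k=m/\mu$. We view an $m\times m$ matrix as a $k\times k$ array of $\mu\times\mu$ blocks, indexed by $\Z/k\Z$, and define
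$$
(X\circ_\mu Y)_{a,b}=X_{a,b}Y_{a,b}.
$$
So $\circ_1$ is the entrywise product.

Behrend's construction \cite{Behrend} gives, for even $k$ and in polynomial time, a set $S\subseteq\{0,\dots,k/2-1\}$ with $|S|\geq k\,2^{-O(\sqrt{\log k})}$ in which $s+s'=2s''$ implies $s=s'=s''$. The idea of using such a set to find many independent products inside one matrix product goes back to Ruzsa and Szemer\'edi \cite{RS}. We also need to move entries into position using few matrix operations.

\begin{lemma}\label{lem:had}
The function $(X,Y)\mapsto X\circ_\mu Y$ has cost $2^{O(\sqrt{\log 2m})}$.
\end{lemma}
\begin{proof}
The case $k=1$ is trivial, so let $k\geq2$. Define two shears by
$$
(\sigma X)_{a,a+b}=X_{a,b},\qquad(\theta X)_{a+b,b}=X_{a,b}.
$$
Let $\Pi$ be the permutation matrix for which $X\mapsto X\Pi$ moves block column $b$ to $b+1$. Let $D_i$ be the diagonal projection onto the block rows whose index has $i$-th binary digit $1$. Then $\sigma$ is the composition of the maps
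$$
X\mapsto D_iX\Pi^{2^i}+(I-D_i)X,\qquad 0\leq i<\log_2k.
$$
Hence $\sigma$ has cost $O(\log k)$. The same argument applies to $\sigma^{-1}$, and to $\theta$ with rows and columns exchanged.

Suppose first that $X$ and $Y$ vanish outside the block columns in $S$. Since $(\sigma\theta Y)_{b,b+s'}=Y_{b-s',s'}$, the matrix $W=\sigma^{-1}\big((\sigma X)(\sigma\theta Y)\big)$ has blocks
$$
W_{a,t}=\sum_{\substack{s,s'\in S\\ s+s'\equiv t\bmod k}}X_{a,s}\,Y_{a+s-s',s'}.
$$
Take $t=2s''$ with $s''\in S$. Both $s+s'$ and $2s''$ lie in $\{0,\dots,k-1\}$, so the congruence is an equality, and $s=s'=s''$. Therefore $W_{a,2s}=X_{a,s}Y_{a,s}$ for $s\in S$. One multiplication on the right by a constant matrix moves block column $2s$ to $s$ for all $s\in S$ and erases the rest. This yields $X\circ_\mu Y$ at cost $O(\log k)$.

In general, divide the block columns into $\lceil k/|S|\rceil$ groups of at most $|S|$ columns. For each group, multiply $X$ and $Y$ on the right by a constant matrix that moves the group into $S$ and erases the other columns. Apply the special case and move the group back. The sum of the results is $X\circ_\mu Y$, and the total cost is $O((k/|S|)\log k)$.
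\end{proof}

\begin{example}
Let $m=4$, $\mu=1$ and $S=\{0,1\}$. If the rows of $X$ and $Y$ are $(x_a,x_a',0,0)$ and $(y_a,y_a',0,0)$, then
$$
\sigma X=\begin{pmatrix}x_0&x_0'&0&0\\0&x_1&x_1'&0\\0&0&x_2&x_2'\\x_3'&0&0&x_3\end{pmatrix},\qquad
\sigma\theta Y=\begin{pmatrix}y_0&y_3'&0&0\\0&y_1&y_0'&0\\0&0&y_2&y_1'\\y_2'&0&0&y_3\end{pmatrix}.
$$
Their product has $x_ay_a$ in position $(a,a)$ and $x_a'y_a'$ in position $(a,a+2)$.
\end{example}

To connect the occurrences of a variable we use a routing network, as in the construction of short probabilistically checkable proofs \cite{PS}. By \cite{Benes,Waksman}, every permutation of $\{0,1\}^b$, $b\geq1$, is a product of $2b-1$ \emph{layers}, which can be found in time polynomial in $2^b$. A layer is a permutation that, for one coordinate $i$, exchanges some of the pairs of strings differing only in coordinate $i$, and fixes all other strings.

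\begin{lemma}\label{lem:perm}
Let $h\geq2$ and $m$ be powers of two. Any fixed permutation of the $hm^2$ entries of a tuple $(X_1,\dots,X_h)$ of $m\times m$ matrices has cost $h\log(hm^2)\,2^{O(\sqrt{\log2m})}$.
\end{lemma}
\begin{proof}
Address an entry by the binary digits of its matrix, row and column. Flipping one digit in all addresses gives a tuple $(X_1',\dots,X_h')$ in which each $X_j'$ is one of the original matrices, possibly multiplied on one side by a permutation matrix. A layer therefore has the form
$$
X_j\mapsto M_j\circ_1X_j+M_j'\circ_1X_j'\qquad(1\leq j\leq h)
$$
with constant $0,1$ matrices $M_j,M_j'$. Apply Lemma~\ref{lem:had} to each layer.
\end{proof}

\begin{proposition}\label{prop:ME}
Consider a system of size $N\geq2$ with block size $\mu$, and a power of two $m$ with $\mu\leq m\leq N$. The system is equivalent to an instance of ME of order $m$ with at most $(N/m^2+1)\,2^{O(\sqrt{\log N})}$ equations.
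\end{proposition}
\begin{proof}
Let $h$ be the least of $1,2,4,\dots$ with $hm^2\geq N$. By adding equations in fresh variables, arrange that there are exactly $hm^2$ equations of each of the three scalar kinds and $h(m/\mu)^2$ block equations. Give each \emph{occurrence} of a variable its own position in a list of $m\times m$ matrices $X_j^{(i)}$, $1\leq i\leq10$, $1\leq j\leq h$, in such a way that the system reads
$$
X_j^{(1)}=C_j,\quad X_j^{(4)}=X_j^{(2)}+X_j^{(3)},\quad X_j^{(7)}=X_j^{(5)}\circ_1X_j^{(6)},\quad X_j^{(10)}=X_j^{(8)}\circ_\mu X_j^{(9)}.
$$
Append $6h$ matrices of fresh variables to obtain a tuple ${\bf X}$ of $16h$ matrices. Choose a permutation $\pi$ of the positions whose cycles are the sets of occurrences of the variables. The original system is solvable if and only if the displayed equations have a solution with $\pi({\bf X})={\bf X}$. Lemmas~\ref{lem:had} and~\ref{lem:perm} turn these conditions into matrix equations. The bound follows from $h\leq2N/m^2+1$ and $hm^2\leq2N^2$.
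\end{proof}

\section{Reduction from {\bf ME} to {\bf LRMC}}\label{sec:LRMC}
Shitov \cite[\S4]{Shitov} encoded scalar equations as a completion problem of rank $3$. We follow his idea, with matrices as coordinates and with a bounded number of vectors for each equation.

Suppose that we have $\ell$ matrix equations of order $m$. After introducing unknowns equal to $0$ and $I$, and copies of unknowns, we may assume that there are $O(\ell)$ equations, each of the form $X=C$ or $Z=XY+W$, and that no unknown occurs in two equations of the first form.

We build a partial matrix out of $m\times m$ blocks, with $I_{3m}$ in its upper left corner. A completion
$$
\begin{pmatrix}I_{3m}&V\\U&M\end{pmatrix}
$$
has rank at most $3m$ exactly when $M=UV$. A block row $a$ of $U$ and a block column $b$ of $V$ are triples of $m\times m$ matrices. By declaring blocks known, we can prescribe any of their components, and we can require $ab=0$.

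We use the rows and columns
$$
\begin{array}{llll}
a_0=(I,0,-I),&a_1^X=(I,X,0),&a_2^X=(0,X,I),&a_3^X=(X,X,I),\\[2pt]
b_0=(I,-I,0),&b_1^X=(I,0,-X),&b_2^X=(0,I,-X),&b_3^X=(-X,I,-X),
\end{array}
$$
where $X$ runs over the unknowns. For each equation $e$ of the form $Z=XY+W$ we add
$$
a_e=(X,Z,I),\qquad b_e=(-Y,I,-W).
$$
The components written as $0$ or $\pm I$ are prescribed. The others are unknown blocks, and the formulas show their intended values. For an equation $X=C$ we also prescribe the middle component of $a_1^X$ to be $C$. Finally we require
\begin{gather}
a_1^Xb_3^X=a_0b_3^X=a_2^Xb_3^X=a_2^Xb_2^X=a_3^Xb_2^X=a_3^Xb_0=a_3^Xb_1^X=0,\label{eq:copy}\\
a_eb_1^X=a_eb_2^Z=a_1^Yb_e=a_2^Wb_e=a_eb_e=0.\label{eq:gate}
\end{gather}
All other blocks of $M$ are unknown. Call this partial matrix $A$. It is square, it has $O(\ell)$ block rows, and each block is entirely known or entirely unknown.

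\begin{proposition}\label{prop:LRMC}
The matrix equations have a solution if and only if $\mrank A\leq3m$.
\end{proposition}
\begin{proof}
For a solution, the intended values satisfy \eqref{eq:copy} and \eqref{eq:gate}. Conversely, take a completion of rank at most $3m$, and define the value of $X$ to be the middle component of $a_1^X$. Read from left to right, each of the seven conditions in \eqref{eq:copy} forces one more component to have its intended value. This accounts for all components of the $a_i^X$ and $b_i^X$. The first four conditions in \eqref{eq:gate} do the same for $a_e$ and $b_e$. The last one then says that $-XY+Z-W=0$.
\end{proof}

\section{Reduction from {\bf LRMC} to {\bf 6--LRMC}}\label{sec:six}
Let $A$ be an $n\times n$ partial matrix and let $\rho\leq n$. Suppose that the rows are divided into $e\leq n$ groups, such that rows in the same group have their unknown entries in the same columns. Put $d=2e$. Replacing $A$ by $A\oplus I_j$ and $\rho$ by $\rho+j$ for some $j<d$, we may assume that $d$ divides $\rho$. All new entries are known, and $n$ grows by a factor of at most $3$.

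Let $A^0$ be $A$ with its unknown entries set to $0$. For $t\leq e$, let $E_t$ be the diagonal projection onto the rows of group $t$, and $E_t'$ the diagonal projection onto the columns in which that group is unknown. For $e<t\leq d$ put $E_t=E_t'=0$. The completions of $A$ are the matrices
\begin{equation}\label{eq:sandwich}
A^0+\sum_{t=1}^dE_tXE_t',\qquad X\in\Mat_{n,n}(\F).
\end{equation}
For a $d\times d$ array $M$ of $n\times n$ blocks, let $\Tr M$ be the sum of the diagonal blocks.

\begin{lemma}\label{lem:trace}
An $n\times n$ matrix has rank at most $\rho$ if and only if it equals $\Tr M$ for some $M$ of rank at most $\rho/d$.
\end{lemma}
\begin{proof}
Each diagonal block has rank at most $\rank M$, so $\rank\Tr M\leq d\rank M$. Conversely, a matrix of rank at most $\rho$ is a sum $\sum_{t=1}^dU_tV_t$, where each $U_t$ has $\rho/d$ columns. Take $M=(U_sV_t)_{s,t}$.
\end{proof}

To parametrize the kernel of $\Tr$ we use a classical configuration of five subspaces (compare \cite{Brenner}). Let $\Pi$ be the cyclic shift on $\F^e$ and let $\Delta=\diag(1,0,\dots,0)$. In $\F^d=\F^e\oplus\F^e$ consider
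$$
W_1=\{(v,0)\},\ \ W_2=\{(0,v)\},\ \ W_3=\{(v,v)\},\ \ W_4=\{(v,\Pi v)\},\ \ W_5=\{(v,\Delta v)\}.
$$
Each of $W_1,W_2$ is complementary to each of $W_3,W_4$. Choose a $d\times e$ matrix $p_g$ with image $W_g$ and an $e\times d$ matrix $q_g$ with kernel $W_g$, both with entries $0,\pm1$.

\begin{lemma}\label{lem:five}
The space $\sum_{g=1}^5p_g\Mat_{e,e}(\F)\,q_g$ consists of the $d\times d$ matrices of trace $0$.
\end{lemma}
\begin{proof}
A matrix $\varphi$ is orthogonal to this space under the trace pairing if and only if $q_g\varphi p_g=0$ for all $g$, that is, $\varphi$ preserves every $W_g$. Preserving $W_1,W_2,W_3$ means that $\varphi=\psi\oplus\psi$. Preserving $W_4$ and $W_5$ then means that $\psi$ commutes with $\Pi$ and $\Delta$. These generate $\Mat_{e,e}(\F)$, so the orthogonal complement consists of the scalar matrices.
\end{proof}

Put $P_g=p_g\otimes I_n$ and $Q_g=q_g\otimes I_n$ for $g\leq5$, and
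$$
P_6=\begin{pmatrix}E_1\\ \vdots\\E_d\end{pmatrix},\quad Q_6=\begin{pmatrix}E_1'&\cdots&E_d'\end{pmatrix},\quad
P=\begin{pmatrix}P_1&\cdots&P_6\end{pmatrix},\quad Q=\begin{pmatrix}Q_1\\ \vdots\\Q_6\end{pmatrix}.
$$
Let $K=\diag(A^0,0,\dots,0)$, of order $dn$. Let $X=\diag(X_1,\dots,X_6)$, where $X_1,\dots,X_5$ are unknown matrices of order $en$ and $X_6$ is an unknown matrix of order $n$. So $X$ has order $w=(5e+1)n$. Bordering as in \cite[\S5]{Derksen}, we define
$$
B=\begin{pmatrix}K&P&0\\0&I_w&X\\Q&0&I_w\end{pmatrix},\qquad k=2w+\rho/d.
$$
For $1\leq g\leq6$, let $R_g$ and $C_g$ be the sets of rows and columns of $B$ that contain $X_g$. Let $R_0$ and $C_0$ be the remaining rows and columns. The unknown entries of $B$ form the six blocks $R_g\times C_g$, $g\geq1$. The order of $B$ and the number $k$ are $O(en)$, and $|C_g|\leq2w\leq k$ for $0\leq g\leq6$.

\begin{proposition}\label{prop:six}
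The partial matrix $B$ has the following properties.
\begin{enumerate}
\item $\mrank B\leq k$ if and only if $\mrank A\leq\rho$.
\item Suppose that $G\subseteq\{0,\dots,6\}$ contains neither $\{1,2\}$ nor $\{3,4\}$ as a subset. In every completion of $B$, the rows in $\bigcup_{g\in G}R_g$ are linearly independent, and so are the columns in $\bigcup_{g\in G}C_g$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Taking a Schur complement shows that a completion of $B$ has rank $2w+\rank(K+PXQ)$. By Lemma~\ref{lem:five}, the sum $\sum_{g\leq5}P_gX_gQ_g$ ranges over the kernel of $\Tr$. Also, $\Tr(K+P_6X_6Q_6)$ ranges over the matrices \eqref{eq:sandwich}. Hence $K+PXQ$ ranges over all $M$ for which $\Tr M$ is a completion of $A$. Now apply Lemma~\ref{lem:trace}.

(2) Choose $i\in\{1,2\}$ and $j\in\{3,4\}$ outside $G$. Let $(y_1,y_2,y_3)$ be a dependency among the given rows. The middle block column gives $y_1P+y_2=0$. Since $y_2$ vanishes on $R_i$ and $R_j$, we get $y_1P_i=y_1P_j=0$. As $W_i+W_j=\F^d$, this forces $y_1=0$ and so $y_2=0$. The last block column then gives $y_3=0$.

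Similarly, a dependency $(z_1,z_2,z_3)$ among the given columns satisfies $Qz_1+z_3=0$, so $Q_iz_1=Q_jz_1=0$. As $W_i\cap W_j=0$, we get $z_1=0$, then $z_3=0$, and finally $z_2=-Xz_3=0$.
\end{proof}

\section{Reduction from {\bf 6--LRMC} to {\bf 3--TR}}\label{sec:TR}
We identify $\F^3$ with the space of affine functions $\alpha+\beta x+\gamma y$ on the plane $\F^2$. A tensor with three slices is then a matrix $S$ of affine functions. Its tensor rank, written $\rank S$, is the least number of terms in an expression $S=\sum_sf_su_sv_s^t$ with affine functions $f_s$ and vectors $u_s,v_s$ over $\F$.

A \emph{flat} is a point of $\F^2$, a line, or the whole plane. Let $\II(\Phi)$ be the space of affine functions that vanish on the flat $\Phi$. If $\Phi$ and $\Psi$ are disjoint flats, then $1\in\II(\Phi)+\II(\Psi)$. We call a partial matrix $H$ \emph{planar} if its rows and columns are labeled by flats $\Phi_i$ and $\Psi_j$ such that $H_{i,j}$ is known exactly when $\Phi_i$ meets $\Psi_j$.

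Let $H$ be planar, and let $H^0$ be $H$ with its unknown entries set to $0$. Call a matrix $S$ of affine functions \emph{admissible} if
$$
S_{i,j}\in H^0_{i,j}+\II(\Phi_i)+\II(\Psi_j)\qquad\mbox{for all $i,j$}.
$$
Every completion of $H$ is admissible, as a matrix of constant functions. Every admissible $S$ satisfies
\begin{equation}\label{eq:eval}
S_{i,j}(p)=H_{i,j}\qquad\mbox{for }p\in\Phi_i\cap\Psi_j.
\end{equation}
For each row $i$ and each $f$ in a basis of $\II(\Phi_i)$, form a column whose only nonzero entry is $f$, in position $i$. Let $D$ be the matrix of these columns. In the same way, form a matrix $D'$ of rows from bases of the $\II(\Psi_j)$. Define
$$
T(H)=\begin{pmatrix}H^0&D\\D'&0\end{pmatrix},\qquad h=\sum_i\dim\II(\Phi_i)+\sum_j\dim\II(\Psi_j).
$$
Note that $h$ is at most twice the total number of rows and columns of $H$.

The next lemma is an application of the substitution method (see \cite{HK}, \cite[\S4]{Derksen} and \cite[Lemma~9]{Shitov}).

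\begin{lemma}\label{lem:subst}
We have $\rank T(H)=h+\min\{\rank S\mid S\mbox{ admissible}\}$.
\end{lemma}
\begin{proof}
The admissible matrices are those of the form $S=H^0+DY+Y'D'$ with $Y,Y'$ over $\F$. For such $S$,
$$
T(H)=\begin{pmatrix}S&0\\0&0\end{pmatrix}+\begin{pmatrix}D\\0\end{pmatrix}\begin{pmatrix}-Y&I\end{pmatrix}+\begin{pmatrix}-Y'\\I\end{pmatrix}\begin{pmatrix}D'&0\end{pmatrix}.
$$
Each column of $D$ and each row of $D'$ contributes one pure tensor, so $\rank T(H)\leq\rank S+h$.

Conversely, let $T(H)=\sum_{s=1}^lf_su_sv_s^t$, and let $h'$ be the number of rows of $D'$. These rows are linearly independent over $\F$. So the projections of the $u_s$ to the last $h'$ coordinates span $\F^{h'}$. Choose $h'$ of the $u_s$ whose projections form a basis. There is a matrix $(I\ \,Y')$ that annihilates them. Multiplying by it shows that $(H^0+Y'D'\ \ D)$ has rank at most $l-h'$. The columns of $D$ are also independent over $\F$, and the same argument for columns gives a matrix $H^0+Y'D'+DY$ of rank at most $l-h$.
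\end{proof}

An admissible matrix need not be constant, and we must prevent this freedom from lowering the rank. We do so in different ways for large and small fields. For small fields we need one more fact from linear algebra.

\begin{lemma}\label{lem:witt}
Let $U,Y$ be $a\times k$ matrices of rank $a$, and let $V,Z$ be $k\times b$ matrices of rank $b$. If $UV=YZ$, then $U=Y\Gamma$ and $\Gamma V=Z$ for some invertible $\Gamma$.
\end{lemma}
\begin{proof}
Choose a complement $W$ of $\im(UV)$ in $\F^a$, and linear maps $i,j:W\to\F^k$ such that $Ui$ and $Yj$ are the inclusion of $W$. The sum $\im V+\im i$ is direct, and $U$ maps it onto $\F^a$. So it has a complement inside $\ker U$. Likewise $\im Z\oplus\im j$ has a complement inside $\ker Y$, of the same dimension. Define $\Gamma$ by $\Gamma V=Z$, $\Gamma i=j$, and any isomorphism between these complements.
\end{proof}

\begin{proposition}\label{prop:TR}
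Let $B$ and $k$ be as in \S\ref{sec:six}. One can construct a tensor $T$ of format $3\times O(en)\times O(en)$ and an integer $\tau=O(en)$ such that $\rank T\leq\tau$ if and only if $\mrank B\leq k$.
\end{proposition}
\begin{proof}
We construct a planar $H$ with $O(en)$ rows and columns such that
\begin{enumerate}
\item[(a)] if $\mrank B\leq k$, then $\mrank H\leq k$;
\item[(b)] if some admissible $S$ has rank at most $k$, then $\mrank B\leq k$.
\end{enumerate}
By Lemma~\ref{lem:subst} we can then take $T=T(H)$ and $\tau=h+k$. We describe a completion of rank at most $k$ as a product with inner dimension $k$, by giving a left factor for each group of rows and a right factor for each group of columns.

\medskip\noindent
{\em Case 1: $\F$ has at least $8$ elements.} Choose distinct $\lambda_0,\dots,\lambda_7\in\F$. The matrix $H$ has a group of columns $(a,b)$ for each $0\leq a\leq7$ and $0\leq b\leq6$, except for $(1,1),\dots,(6,6)$. This group is labeled by the point $(\lambda_a,\lambda_b)$. It has $|C_b|$ columns if $a\leq6$, and $k-|C_b|$ columns if $a=7$. There are two kinds of rows.
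\begin{itemize}
\item For $0\leq a\leq6$ there are $|R_a|$ rows labeled by the line $x=\lambda_a$. In the columns $(a,b)$ they contain the block $R_a\times C_b$ of $B$. This block is known, because the pairs $(1,1),\dots,(6,6)$ were omitted.
\item For $0\leq b\leq6$ there are $k$ rows labeled by the line $y=\lambda_b$. In the columns $(a,b)$ they contain the first $|C_b|$ columns of $I_k$ if $a\leq6$, and the remaining columns of $I_k$ if $a=7$.
\end{itemize}
All other entries are unknown, so $H$ is planar.

For (a), let $(U_aV_b)_{0\leq a,b\leq6}$ be a completion of $B$ with inner dimension $k$. By Proposition~\ref{prop:six}(2) each $V_b$ has independent columns, so it extends to an invertible matrix $(V_b\ V_b')$. Give the columns $(a,b)$ the factor $V_b$ if $a\leq6$ and $V_b'$ if $a=7$. Give the rows on $x=\lambda_a$ the factor $U_a$, and the rows on $y=\lambda_b$ the factor $(V_b\ V_b')^{-1}$. This completes $H$.

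For (b), let $S=\sum_{s=1}^kf_su_sv_s^t$ be admissible. Evaluate each column of $S$ at the point that labels it. By \eqref{eq:eval} the result is a completion of $H$. Its columns lie in the span of the $u_s$, so it factors with inner dimension $k$. Let $U_a$, $N_b$ and $V_{a,b}$ be the factors of the rows on $x=\lambda_a$, the rows on $y=\lambda_b$ and the columns $(a,b)$. We have $N_b(V_{0,b}\ V_{7,b})=I_k$, so $N_b$ is invertible. For every group $(a,b)$ with $a\leq6$ we have $N_bV_{a,b}=N_bV_{0,b}$, and hence $V_{a,b}=V_{0,b}$. Therefore $(U_aV_{0,b})_{a,b}$ is a completion of $B$.

\medskip\noindent
{\em Case 2: $\F$ has at most $7$ elements.} Let $\Lambda_1,\dots,\Lambda_6$ be the lines
$$
x=0,\quad x=1,\quad y=0,\quad y=1,\quad x+y=0,\quad x+y=1.
$$
They form three parallel pairs. For $g\geq1$, label the rows in $R_g$ by $\Lambda_g$, and the columns in $C_g$ by the other line of the same pair. Label $R_0$ and $C_0$ by the whole plane. With these labels $B$ is planar.

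For $p\in\F^2$, let $B_p$ be the submatrix formed by the rows and columns whose labels contain $p$. It is entirely known. A point lies on at most one line of each pair, so Proposition~\ref{prop:six}(2) applies to these rows and to these columns. Thus, if $UV$ is a completion of $B$ with inner dimension $k$, then $B_p=U_pV_p$, where the submatrix $U_p$ of $U$ has independent rows and the submatrix $V_p$ of $V$ has independent columns.

An $a\times b$ matrix of rank $t$ has such a factorization with inner dimension $k$ if and only if $a+b-t\leq k$. Necessity is Sylvester's inequality. For sufficiency, reduce the matrix to $\diag(I_t,0)$, which is the product of $(I_a\ 0)$ and the matrix with columns $e_1,\dots,e_t,e_{a+1},\dots,e_{a+b-t}$. If some $B_p$ has no such factorization, then $\mrank B>k$ and we output a fixed unsolvable instance. Otherwise we fix one such factorization $B_p=Y_pZ_p$ for each $p$.

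To form $H$, add to $B$, for each of the at most $49$ points $p$, a group of $k$ rows and a group of $k$ columns labeled by $p$. Specify the new known entries so that the rows and columns whose labels contain $p$ form the matrix
$$
\begin{pmatrix}B_p&Y_p\\Z_p&I_k\end{pmatrix}.
$$
The other new entries are unknown, and $H$ is planar.

For (a), take $UV$ as above. Lemma~\ref{lem:witt} gives invertible matrices $\Gamma_p$ with $U_p=Y_p\Gamma_p$ and $\Gamma_pV_p=Z_p$. Give the new rows at $p$ the factor $\Gamma_p$, and the new columns at $p$ the factor $\Gamma_p^{-1}$. This completes $H$.

For (b), let $S=\sum_{s=1}^kf_su_sv_s^t$ be admissible. By \eqref{eq:eval}, $S(p)$ contains $I_k$ as a submatrix for every $p\in\F^2$. Hence $f_s(p)\neq0$ for all $s$ and $p$. An affine function with no zero in $\F^2$ is constant. So $S$ is a constant matrix of rank at most $k$. By \eqref{eq:eval} it is a completion of $H$, and it contains a completion of $B$.
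\end{proof}

\section{Composition of the reductions}
All the constructions above take polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Proposition~\ref{prop:ME}, with $\mu=1$, gives $\ell\leq(N/m^2+1)2^{O(\sqrt{\log N})}$ matrix equations of order $m$. Proposition~\ref{prop:LRMC} turns them into a partial matrix of order $O(\ell m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:QE} we may start from a system of size $N=O(L)$, with $N\geq4$. Let $m$ be the least power of two with $m^2\geq N$. Since $\mu^2\leq N$, we have $\mu\leq m<2\sqrt N\leq N$. Proposition~\ref{prop:ME} gives $\ell=2^{O(\sqrt{\log L})}$ matrix equations of order $m$. Proposition~\ref{prop:LRMC} gives a partial matrix $A$ of order $O(\ell m)$, with $\rho=3m$. Its block rows form $e=O(\ell)$ groups of the kind required in \S\ref{sec:six}. Propositions~\ref{prop:six} and~\ref{prop:TR} then give a tensor $T$ with three slices, whose other sides and threshold $\tau$ are
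$$
O(\ell^2m)\leq\sqrt L\cdot2^{O(\sqrt{\log L})}.
$$
Finally, pad $A$ and $T$ with known zeros to a common order $n$ of this magnitude.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ETH}]
A 3-CNF formula with $N$ clauses is expressed over any field by $x^2=x$ for each variable and $(1-l_1)(1-l_2)(1-l_3)=0$ for each clause, where a literal $l_i$ has the form $x$ or $1-x$. This gives an instance of QE of size $\Theta(N)$ with constants $0,\pm1$. The resulting partial matrices and tensors have their entries in a fixed finite set.

For (1), Theorem~\ref{thm:main} gives $n\leq N^{1/2+o(1)}$. For (2), apply Theorem~\ref{thm:tradeoff} with $m$ the largest power of two not exceeding $N^{\alpha/(1+\alpha)}$. Then $n\leq N^{1/(1+\alpha)+o(1)}$, and this still holds after padding with known zeros so that $3m\leq n^\alpha$. In both cases the algorithm would decide satisfiability in time $2^{o(N)}$.
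\end{proof}

\begin{remark}\label{rem:optimal}
If $|\F|\geq8$, the proofs apply without change to solutions, completions and decompositions over any extension field of $\F$. For $\F=\Q$, any reduction from QE with this property must have $n^2=\Omega(N)$ in the worst case. No complexity hypothesis is needed for this.

Indeed, consider the system $x_1=x_0^2,\dots,x_N=x_{N-1}^2$, $x_N=2$. It has a complex solution, and a number field that contains a solution has degree at least $2^N$. On the other hand, for a rational $3\times n\times n$ tensor we may assume $\tau\leq3n$. Its decompositions with $\tau$ terms are then defined by cubic equations in $v=O(n^2)$ variables. If there is one over $\C$, cut the solution set by rational hyperplanes until it is finite and nonempty. By B\'ezout's inequality \cite{Heintz} at most $3^v$ points remain. They are permuted by the Galois group, so each is defined over a number field of degree at most $3^v$. Hence $3^v\geq2^N$. The same argument applies to partial matrices, with a completion written as $UV$.
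\end{remark}

\begin{thebibliography}{99}
\bibitem{Behrend} F.~A.~Behrend, \emph{On sets of integers which contain no three terms in arithmetical progression}, Proc. Nat. Acad. Sci. USA {\bf 32} (1946), 331--332.
\bibitem{Benes} V.~E.~Bene\v{s}, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}, Academic Press, 1965.
\bibitem{Brenner} S.~Brenner, \emph{Endomorphism algebras of vector spaces with distinguished sets of subspaces}, J. Algebra {\bf 6} (1967), 100--114.
\bibitem{BFS} J.~F.~Buss, G.~S.~Frandsen and J.~O.~Shallit, \emph{The computational complexity of some problems of linear algebra}, J. Comput. System Sci. {\bf 58} (1999), 572--596.
\bibitem{Derksen} H.~Derksen, \emph{On the equivalence between low rank matrix completion and tensor rank}, arXiv:1406.0080.
\bibitem{Grigoriev} D.~Yu.~Grigoriev, \emph{Multiplicative complexity of a pair of bilinear forms and of the polynomial multiplication}, MFCS 1978, Lecture Notes in Comput. Sci. {\bf 64}, 250--256.
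\bibitem{Hastad} J.~H{\aa}stad, \emph{Tensor rank is NP-complete}, J. Algorithms {\bf 11} (1990), 644--654.
\bibitem{Heintz} J.~Heintz, \emph{Definability and fast quantifier elimination in algebraically closed fields}, Theoret. Comput. Sci. {\bf 24} (1983), 239--277.
\bibitem{HK} J.~E.~Hopcroft and L.~R.~Kerr, \emph{On minimizing the number of multiplications necessary for matrix multiplication}, SIAM J. Appl. Math. {\bf 20} (1971), 30--36.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane, \emph{Which problems have strongly exponential complexity?}, J. Comput. System Sci. {\bf 63} (2001), 512--530.
\bibitem{JaJa} J.~Ja'Ja', \emph{Optimal evaluation of pairs of bilinear forms}, SIAM J. Comput. {\bf 8} (1979), 443--462.
\bibitem{Koiran} P.~Koiran, \emph{An efficient uniqueness theorem for overcomplete tensor decomposition}, arXiv:2404.07801.
\bibitem{PS} A.~Polishchuk and D.~A.~Spielman, \emph{Nearly-linear size holographic proofs}, STOC 1994, 194--203.
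\bibitem{RS} I.~Z.~Ruzsa and E.~Szemer\'edi, \emph{Triple systems with no six points carrying three triangles}, Colloq. Math. Soc. J\'anos Bolyai {\bf 18} (1978), 939--945.
\bibitem{SS} M.~Schaefer and D.~\v{S}tefankovi\v{c}, \emph{The complexity of tensor rank}, arXiv:1612.04338.
\bibitem{Shitov} Y.~Shitov, \emph{How hard is the tensor rank?}, arXiv:1611.01559.
\bibitem{Waksman} A.~Waksman, \emph{A permutation network}, J. ACM {\bf 15} (1968), 159--163.
\bibitem{Yang} J.~Yang, \emph{Faster search for tensor decomposition over finite fields}, arXiv:2502.12390.
\bibitem{TW} \emph{Efficient algorithms for minrank and index coding for low-treewidth graphs}, arXiv:2612.09939.
\end{thebibliography}
\end{document}
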